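# Competing with the Best Recombining Control in Convex Multistage Stochastic Programs with Lipschitz Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Recombination keeps a scenario tree small, but time-coupling constraints prevent the decisions from recombining with it. We show that the cost of the best decisions that do recombine can be matched, up to $\varepsilon$, in polynomial time. The setting is a convex multistage program with states in a ball of radius $D$ in $\mathbb R^d$, whose recourse is relatively complete and Lipschitz with constant $L$. A randomized algorithm finds a feasible policy that costs at most $\varepsilon$ more than any feasible controller with $N$ memory states and, more generally, any feasible control generated by a linear recursion in $\mathbb R^N$. The number of arithmetic operations and one-stage problems is polynomial in $N$, $d$, $LD/\varepsilon$ and the size of the recombining tree, whose nodes need not be observable. The result extends to Markov and hidden Markov input on general spaces with known, bounded transition densities. The horizon and the density bound then replace the size of the tree. The policy found may use more memory than its competitors. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time selection of control points for Nested Benders upper bounds has an analogous guarantee.

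**Keywords.** Multistage Stochastic Programming, Recombining Scenario Trees, Decision Rules, Finite-State Controllers

**AMS subject classification.** 90C15, 90C39, 90C60, 49M27

## Introduction

A recombining scenario tree describes exponentially many scenarios by few nodes. Küchler and Vigerske [11] showed how Nested Benders Decomposition can share cuts between histories that meet in a node. They also identified the remaining obstacle: such histories arrive with different decisions, so the sets of control points grow exponentially. Their remedy is to thin out these sets and to monitor the error by convex combinations of the remaining points.

Such a covering argument is exponential in the state dimension $d$. So are the bounds for dual dynamic programming of Lan [13], Zhang and Sun [19] and Leclère [14]. The dimension-free bound of Barros and Guigues [3] for strongly convex problems is at least exponential in the horizon $T$. Unobserved nodes add a belief state to the cost-to-go functions [8]. Linear and constant depth decision rules [4, 10, 12] avoid these difficulties, but only within a linear space of policies that is fixed in advance.

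This paper asks how well one can do against *every* way of making the decisions recombine. The competitors include all controllers with $N$ memory states, with arbitrary rules for updating the memory. This class is not convex, and in general no linear space of polynomial dimension contains it. We do not assume that any of its members is nearly optimal. Under convexity, compactness and Lipschitz recourse (Assumption 1), we prove the following.

- On a finite recombining tree, observed fully or in part, the best competitor can be matched up to $\varepsilon$ with work polynomial in $N$, $d$, $LD/\varepsilon$ and the size of the tree (Theorem 5).
- The same holds for hidden Markov input on general spaces with known transition densities bounded by $C$, with work polynomial in $C$, $T$, $N$, $d$ and $LD/\varepsilon$ (Theorem 9). The observed process need not have a short-term memory. For independent stages, sampling access suffices.
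- On fully observed trees, the competitors are at least as good as any $N$ control points and $N$ cuts per node, and can be exponentially more concise. Choosing control points competitively is NP-hard (Propositions 7, 10 and 11).

To our knowledge, no polynomial guarantee against finite-state controllers was known for these programs, even with independent stages. The exponents are large, and we make no claim about practical speed.

The idea is to recombine histories linearly. Two histories that meet in a node can be continued by the same future. Comparing a subgradient along the two resulting scenarios reveals the few functions of the past that matter for the next descent step. All other directions are almost orthogonal to every competitor.

Several ingredients are borrowed. The sweep of spectral truncations is that of tensor trains [16] and matrix product state tomography [6]. Bakshi et al. [2] showed that it competes with the best low-rank state for the fidelity objective, which is the closest precedent for Proposition 2. Enriching a basis from residuals appears in [7], and subgradient steps with compressed subgradients in [9]. Target tracking is taken from Bodur and Luedtke [4]. Section 3 uses random meshes as in [5, 18], and inserts the observed path into the mesh as in conditional particle methods [1].

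Section 1 introduces the model. Section 2 contains the algorithm for finite trees, and Section 3 treats general distributions. Section 4 gives examples and the hardness result, and Section 5 lists open questions.

# 1 Problem Formulation

## 1.1 Multistage programs with Lipschitz recourse

Let $\xi_1,\dots,\xi_T$ take values in standard Borel spaces, let $\xi_0$ be constant, and put $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. Let $X_t\subset\mathbb R^d$ be compact and convex, with $X_0=\{0\}$. We consider

$$
c^*:=\inf\Big\{c(x):=\mathbb E\sum_{t=1}^T f_t(x_{t-1},x_t,\xi_t)\;:\;x_0=0,\ x_t\text{ is }\mathcal F_t\text{-measurable}\Big\}.\tag{P}
$$

The stage cost $f_t$ is measurable. For each $\xi$, the function $f_t(\cdot,\cdot,\xi)$ is proper, convex, lower semicontinuous, and equal to $+\infty$ outside $X_{t-1}\times X_t$. A policy is *feasible* if its cost is finite. In the linear case of [11], $f_t(u,x,\xi)=\langle b_t(\xi),x\rangle$ on the set where $A_{t,0}(\xi)x+A_{t,1}(\xi)u=h_t(\xi)$. We often omit the argument $\xi_t$, and $|\cdot|$ is the Euclidean norm.

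**Assumption 1.** *We are given constants $D,L$ and polytopes $\Pi_t=-\Pi_t\subset\mathbb R^d$ with support functions $\omega_t$, where $\Pi_T=\{0\}$. They satisfy $|x|\le D$ on $X_t$, $|\pi|\le L$ on $\Pi_t$, and $|f_t|\le LD$ where $f_t$ is finite. For all $\xi$, all $u,u'\in X_{t-1}$ and all $x\in X_t$,*

$$
\min_{x'}\big\{f_t(u',x',\xi)+\omega_t(x'-x)\big\}\le f_t(u,x,\xi)+\omega_{t-1}(u'-u).\tag{1}
$$

Inequality (1) is a quantitative form of relatively complete recourse. It says that a Bellman step turns $\omega_t$-Lipschitz functions into $\omega_{t-1}$-Lipschitz functions. In general $L$ can be exponential in $T$. For the storage model of Section 4.1 it is linear in $T$.

A *stage problem* minimizes $f_t(\cdot,\cdot,\xi)$ plus a polyhedral convex function. In the linear case it is a linear program. We assume a deterministic, measurable solver that returns a minimizer and multipliers. *Work* counts stage problems, random draws and operations in real arithmetic. A symmetric eigendecomposition is charged cubic cost.

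## 1.2 Recombining scenario trees and recombining controls

A *recombining tree* is a finite layered multigraph with node sets $V_0=\{o\},V_1,\dots,V_T$, all reachable from $o$. Write $V$ for their union. An arc $e:v\to w$ joins consecutive layers and carries a transition probability $p_e>0$ and a label $\xi_e$. A random path starts in $o$, and $\xi_t$ is the label of its $t$-th arc.

Only the labels are observed. The tree is *fully observed* if the label determines the arc, which covers the setting of [11]. The *size* of the tree is its number of arcs, and $b$ is the largest number of arcs entering a node.

For any input process, a process $y=(y_t)_{t=1}^T$ in $\mathbb R^d$ is *recombining of order $N$* if

$$
m_t=M_t(\xi_{t-1},\xi_t)\,m_{t-1}\in\mathbb R^N,\qquad y_t=\Theta_t(\xi_t)\,m_t\tag{2}
$$

for a vector $m_0$ and measurable matrix-valued maps $M_t,\Theta_t$. Let $\mathcal R_N(a)$ be the set of such processes with $|y_t|\le a$ almost surely. Examples are the following.

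- A controller with $N$ memory states has order $N$, with $m_t$ the unit vector of its state. Its transitions and decisions may depend on the current input in any way.
- An additive rule $y_t=\sum_{s\le t}a_{t,s}(\xi_s)$, in particular a linear decision rule, has order $1+Td$. The memory holds a constant and the partial sums.
- If each of $d$ coordinates follows its own controller with $N_0$ states, the order is $dN_0$, although there may be $N_0^d$ joint states.

# 2 Solving a multistage stochastic program against recombining controls

## 2.1 Upper and lower bounding functionals

Define

$$
\tilde f_t(a,a')=\min_{u,x}\{f_t(u,x)+\omega_{t-1}(a-u)+\omega_t(a'-x)\},\qquad
\gamma_t(\pi,\sigma)=\min_{u,x}\{f_t(u,x)-\langle\pi,u\rangle+\langle\sigma,x\rangle\}.
$$

The function $\tilde f_t\le f_t$ is finite and convex, with subgradients in $\Pi_{t-1}\times\Pi_t$. The function $\gamma_t$ is concave. For bounded adapted processes $y$ and $\pi$, put

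$$
F(y)=\mathbb E\sum_{t=1}^T\tilde f_t(y_{t-1},y_t),\qquad G(\pi)=\mathbb E\sum_{t=1}^T\gamma_t(\pi_t,\sigma_t),
$$

where $y_0=0$, $\sigma_t=\mathbb E[\pi_{t+1}\mid\mathcal F_t]$ and $\sigma_T=0$. The *tracking policy* of $y$ starts in $x_0=0$ and chooses

$$
x_t\in\arg\min_x\{f_t(x_{t-1},x)+\omega_t(x-y_t)\}.\tag{3}
$$

**Proposition 1.** *Let Assumption 1 hold.*

(a) *For every sequence of inputs and targets $y_t$, and every $s$, the tracking policy satisfies*
$$\sum_{t\le s}f_t(x_{t-1},x_t)+\omega_s(x_s-y_s)\le\sum_{t\le s}\tilde f_t(y_{t-1},y_t).$$
*In particular, it is feasible and $c(x)\le F(y)$.*

(b) *$G(\pi)\le c^*$.*

(c) *For the inner product $\langle y,y'\rangle=\mathbb E\sum_t\langle y_t,y'_t\rangle$, the convex functionals $F$ and $-G$ have adapted subgradients $g$ with $|g_t|\le2L$ and $|g_t|\le2D$, respectively.*

*Proof.* (a) Let $(u,\bar x)$ attain $\tilde f_t(y_{t-1},y_t)$. By (3), (1) and the triangle inequality,

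$$
\begin{aligned}
f_t(x_{t-1},x_t)+\omega_t(x_t-y_t)&\le f_t(u,\bar x)+\omega_{t-1}(x_{t-1}-u)+\omega_t(\bar x-y_t)\\
&\le\tilde f_t(y_{t-1},y_t)+\omega_{t-1}(x_{t-1}-y_{t-1}).
\end{aligned}
$$

Sum over $t\le s$.

(b) For bounded adapted $(u_t,x_t)$ with $x_0=0$,

$$
\mathbb E\sum_t\big(\langle\sigma_t,x_t\rangle-\langle\pi_t,u_t\rangle\big)=\mathbb E\sum_t\langle\pi_t,x_{t-1}-u_t\rangle.\tag{4}
$$

Insert a feasible policy, with $u_t=x_{t-1}$, into the definition of $\gamma_t$.

(c) Choose $(\alpha_t,\beta_t)\in\partial\tilde f_t(y_{t-1},y_t)$ and put $\alpha_{T+1}=0$. Then $g_t=\beta_t+\mathbb E[\alpha_{t+1}\mid\mathcal F_t]$ is a subgradient of $F$. If $(u_t,x_t)$ attains $\gamma_t(\pi_t,\sigma_t)$, then (4) shows that $g_t=u_t-x_{t-1}$ is a subgradient of $-G$. □

Our benchmarks are

$$
F_N:=\inf_{y\in\mathcal R_N(D)}F(y),\qquad G_N:=\sup_{\pi\in\mathcal R_N(L)}G(\pi).
$$

They satisfy $G_N\le c^*\le F_N$, and $F_N\le c(x)$ for every feasible $x$ of order $N$. The benchmark $F_N$ also admits competitors that violate the constraints and pay for doing so.

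## 2.2 Dealing with exponentially many histories

For the rest of Section 2, the input is given by a recombining tree. A *history* is a path starting in $o$. Let $\mathcal H$ be the space of all $z=(z_t)_{t=1}^T$, where $z_t$ maps histories of length $t$ to $\mathbb R^d$, with the inner product of Proposition 1(c). Its elements may depend on unobserved arcs.

Let $p_w$ be the probability of visiting $w$. Let $L^2_w$ be the space of real functions of the histories ending in $w$, with the inner product $\langle\cdot,\cdot\rangle_w$ of their conditional distribution. Such histories can be sampled backwards, using the probabilities $q_e=p_vp_e/p_w$ for $e:v\to w$.

For $w\in V_s$ with $s\ge1$, a *column* of $z$ at $w$ is a function

$$
z_\iota:h\mapsto z_{t,i}(h\tilde h),\qquad\iota=(t,\tilde h,i).
$$

Here $t\ge s$, $\tilde h$ is a path of length $t-s$ from $w$, and $i$ is a coordinate. Write $p_\iota$ for the conditional probability of $\tilde h$. We say that $z$ has *rank at most $r$* if, at every node, its columns span a space of dimension at most $r$.

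A process of order $N$ has rank at most $bN$. Indeed, by (2), its columns at $w\in V_s$ are linear combinations of the functions $\mathbf 1\{h\text{ ends with }e\}\,m_{s,j}(h)$.

A *basis system* assigns to each node an orthonormal family $\varphi_w$ in $L^2_w$, possibly empty and written as a vector. We require $\varphi_o=1$ and

$$
\varphi_w(he)=A_e\,\varphi_v(h)\qquad(e:v\to w)\tag{5}
$$

for some matrices $A_e$. Only these matrices are stored.

Let $U_w$ be the span of $\varphi_w$. Let $W_w$ be the span of the orthonormal functions

$$
he'\mapsto q_e^{-1/2}\,\mathbf 1\{e'=e\}\,\varphi_{v,j}(h),
$$

taken over all arcs $e:v\to w$ and all $j$. Condition (5) says that $U_w\subset W_w$. It is preserved when some $U_w$ is enlarged within $W_w$.

The processes of the form $z_t=\Theta_w\varphi_w$ on the histories ending in $w\in V_t$ form a subspace $\mathcal S\subset\mathcal H$. Let $P$ be the orthogonal projection onto $\mathcal S$. For $g\in\mathcal H$, define a quadratic form on $L_w^2$ by

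$$
\mathcal A_w(\chi)=\sum_\iota p_\iota\langle g_\iota,\chi\rangle_w^2 .
$$

The next result shows that $Pg$ can replace $g$ in all inner products with processes of low rank, even if $\|g-Pg\|$ is large.

**Proposition 2.** *Suppose that $\mathcal A_w(\chi)\le\tau^2\|\chi\|_w^2$ for all $w\ne o$ and all $\chi\in W_w\ominus U_w$. Then every $z$ of rank at most $r$ satisfies*

$$
|\langle g-Pg,z\rangle|\le\tau\sqrt{Tr}\,\|z\|.
$$

*Proof.* For $1\le s\le t$, let $\mathcal S_{s,t}$ consist of those $z_t$ whose columns at each $w\in V_s$ lie in $U_w$. Let $\mathcal S_{0,t}$ consist of all $z_t$. By the definition of $W_w$, the space $\mathcal S_{s-1,t}$ consists of those $z_t$ whose columns at each $w\in V_s$ lie in $W_w$. Hence

$$\mathcal S_{0,t}\supset\mathcal S_{1,t}\supset\dots\supset\mathcal S_{t,t},$$

and the last space is the $t$-th component of $\mathcal S$.

Given the node $w$, history and continuation are independent. The projection onto $\mathcal S_{s-1,t}\ominus\mathcal S_{s,t}$ therefore acts on each column at $w\in V_s$ as the projection $\Delta_w$ onto $W_w\ominus U_w$. Put $a_w^2=\sum_\iota p_\iota\|\Delta_wz_\iota\|_w^2$. Summing over $s$ and $t$ gives

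$$
\langle g-Pg,z\rangle=\sum_{w\neq o}p_w\sum_\iota p_\iota\langle g_\iota,\Delta_wz_\iota\rangle_w,\qquad\sum_{w\ne o}p_wa_w^2=\|z-Pz\|^2 .
$$

Fix $w$, and let $(\chi_j)$ be an orthonormal basis of the span of the functions $\Delta_wz_\iota$. It has at most $r$ elements, all in $W_w\ominus U_w$. By the Cauchy–Schwarz inequality,

$$
\Big|\sum_\iota p_\iota\sum_j\langle g_\iota,\chi_j\rangle_w\langle\chi_j,\Delta_wz_\iota\rangle_w\Big|\le\Big(\sum_j\mathcal A_w(\chi_j)\Big)^{1/2}a_w\le\tau\sqrt r\,a_w .
$$

Since $\sum_{w\ne o}p_w=T$, we have $\sum_wp_wa_w\le\sqrt T\|z\|$, and the claim follows. □

Recombination makes $\mathcal A_w$ accessible to sampling. Let $\psi$ be an orthonormal basis of $W_w\ominus U_w$, where $w\in V_s$. Draw independently two histories $h,h'$ ending in $w$ and *one* continuation, whose part up to time $t$ we denote by $\tilde h^t$. The matrix of $\mathcal A_w$ in the basis $\psi$ is

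$$
\Gamma_w=\mathbb E\Big[\psi(h)\psi(h')^\top\sum_{t\ge s}\big\langle g_t(h\tilde h^t),g_t(h'\tilde h^t)\big\rangle\Big].\tag{6}
$$

## 2.3 Full algorithm

We use a standard estimator, cf. [15].

**Lemma 3.** *Let $Z$ be a random vector with $\mathbb E|Z|^2\le s^2$. From $O((1+s^2/a^2)\log(2/\delta))$ independent copies one can estimate $\mathbb EZ$ within distance $a$, with probability at least $1-\delta$.*

*Proof.* By Chebyshev's inequality, the mean of a block of $\lceil36s^2/a^2\rceil$ copies is within $a/3$ of $\mathbb EZ$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of $O(\log(2/\delta))$ blocks with probability at least $1-\delta$. In that case, some block mean is within $2a/3$ of more than half of the block means, and every such block mean is within $a$ of $\mathbb EZ$. □

Let $\Phi:\mathcal H\to\mathbb R$ be convex. Suppose that, for $z\in\mathcal S$ given by its coefficients, we can evaluate a fixed subgradient $g\in\partial\Phi(z)$ on any history, and that $|g_t(h)|\le\Lambda/\sqrt T$. Given a rank $r$, a radius $B$ and $0<\varepsilon\le\Lambda B$, set

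$$
\kappa=\frac{\Lambda B}{\varepsilon},\quad K=\lceil16\kappa^2\rceil,\quad\eta=\frac B{2\Lambda\sqrt K},\quad\tau=\frac{\varepsilon}{4B\sqrt{Tr}},\quad\beta=\frac{\varepsilon}{8B\sqrt K}.
$$

Each estimate below uses Lemma 3 with fresh samples, the Frobenius norm and failure probability $\delta/(2K|V|)$.

**Algorithm 1** (*Subgradient method with basis generation*).

1. *Initialization.* Set $z^0=0$ and $U_w=\{0\}$ for $w\ne o$.
2. For $k=0,\dots,K-1$, with $g$ the subgradient at $z^k$:
   - (a) *Forward pass.* For $s=1,\dots,T$ and $w\in V_s$, compute a symmetric estimate $\hat\Gamma_w$ of (6) with accuracy $\tau^2/4$, and an orthonormal eigenbasis. Append $a^\top\psi$ to $\varphi_w$ for each eigenvector $a$ with eigenvalue at least $\tau^2/2$, up to a limit of $4\Lambda^2/\tau^2$ functions.
   - (b) *Projection.* For all $s\geq1$ and $w\in V_s$, estimate $\mathbb E[g_s\varphi_w^\top\mid w]$ with accuracy $\beta/\sqrt T$. These matrices are the coefficients of some $\hat g^k\in\mathcal S$.
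   - (c) *Step.* Set $z^{k+1}=z^k-\eta\hat g^k$.
3. Return $\bar z=K^{-1}\sum_{k<K}z^k$.

**Proposition 4.** *With probability at least $1-\delta$, we have $\|\bar z\|\le B\sqrt K$ and*

$$\Phi(\bar z)\le\Phi(z)+\varepsilon\quad\text{for all $z$ of rank at most $r$ with }\|z\|\le B.$$

*Each node receives at most $R=1088\kappa^4Tr$ basis functions. The algorithm evaluates subgradients on $O(|V|\,b^2r^4T^5\kappa^{14}\log(2\kappa|V|/\delta))$ histories. Its remaining work is polynomial in this number and $d$.*

*Proof.* The bound $R$ follows from $K\le17\kappa^2$ and $4\Lambda^2/\tau^2=64\kappa^2Tr$. The vector $\psi$ has at most $bR$ orthonormal components, and $h,h'$ are independent. Hence the random matrix in (6) has second moment at most $(bR)^2\Lambda^4$. The one in Step 2(b) has second moment at most $R\Lambda^2/T$. Lemma 3 now gives the bound on the work.

Suppose that all estimates have the stated accuracy, which happens with probability at least $1-\delta$. Bessel's inequality gives $\operatorname{tr}\Gamma_w\le\Lambda^2$. A unit eigenvector $a$ of $\hat\Gamma_w$ with eigenvalue at least $\tau^2/2$ satisfies $a^\top\Gamma_wa\ge\tau^2/4$. There are thus at most $4\Lambda^2/\tau^2$ such eigenvectors, and all are appended. On the span of the others, $\Gamma_w\preceq\tau^2I$. The rest of the pass changes neither $U_w$ nor $W_w$, so Proposition 2 applies at its end.

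Step 2(b) gives $\|\hat g^k-Pg\|\le\beta\le\Lambda$. Therefore $\|\hat g^k\|\le2\Lambda$ and $\|z^k\|\le2\Lambda\eta K=B\sqrt K$. The space $\mathcal S$ only grows, so $z^k\in\mathcal S$ and $\langle g-Pg,z^k\rangle=0$. For $z$ as in the statement,

$$
\begin{aligned}
\Phi(z^k)-\Phi(z)&\le\langle\hat g^k,z^k-z\rangle+\langle Pg-\hat g^k,z^k-z\rangle-\langle g-Pg,z\rangle\\
&\le\langle\hat g^k,z^k-z\rangle+2\beta B\sqrt K+\tau\sqrt{Tr}\,B\\
&=\langle\hat g^k,z^k-z\rangle+\varepsilon/2 .
\end{aligned}
$$

Expanding $\|z^{k+1}-z\|^2$ and summing over $k$ yields

$$
\frac1K\sum_{k<K}\langle\hat g^k,z^k-z\rangle\le\frac{B^2}{2\eta K}+2\eta\Lambda^2=\frac{2\Lambda B}{\sqrt K}\le\frac\varepsilon2 .
$$

Convexity of $\Phi$ completes the proof. □

**Theorem 5.** *Let Assumption 1 hold, and let the input be given by a recombining tree, not necessarily fully observed. Given $N$, $0<\varepsilon\le TLD$ and $0<\delta<1$, one can compute a feasible policy $x$ and an adapted process $\pi$ such that, with probability at least $1-\delta$,*

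$$
G_N-\varepsilon\;\le\;G(\pi)\;\le\;c^*\;\le\;c(x)\;\le\;F_N+\varepsilon .
$$

*The work, including that of evaluating $x$ and $\pi$ along a scenario, is polynomial in the size of the tree, $N$, $d$, $LD/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Put $(Jz)_t=\mathbb E[z_t\mid\mathcal F_t]$. Then $J$ is the orthogonal projection of $\mathcal H$ onto the adapted processes. An adapted subgradient $g$ of $F$ at $Jz$ satisfies $\langle g,Jz'-Jz\rangle=\langle g,z'-z\rangle$, so it is a subgradient of $F\circ J$ at $z$. The same holds for $-G\circ J$.

For $z\in\mathcal S$, the process $Jz$ can be evaluated by filtering. Given labels $\xi_1,\dots,\xi_t$ and $w\in V_t$, let $a_w$ be the sum of $\mathbb P(h)\,(1,\varphi_w(h))$ over the histories with these labels that end in $w$. By (5),

$$
a_w=\sum_{e:v\to w,\ \xi_e=\xi_t}p_e\operatorname{diag}(1,A_e)\,a_v .
$$

These vectors determine the probability of the label sequence and $(Jz)_t$. On sequences of probability zero we put $(Jz)_t=0$. The subgradients in Proposition 1(c) involve $Jz$ only along the labels of a history and their one-step extensions. They can therefore be evaluated with polynomial work.

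Apply Proposition 4 twice, with $r=bN$ and failure probability $\delta/2$:

- to $F\circ J$, with $\Lambda=2L\sqrt T$ and $B=D\sqrt T$;
- to $-G\circ J$, with $\Lambda=2D\sqrt T$ and $B=L\sqrt T$.

In each case, the competitors have rank at most $r$ and norm at most $B$, and are fixed by $J$. Let $\bar z,\bar z'$ be the outputs. Take for $x$ the tracking policy of $J\bar z$, and put $\pi=J\bar z'$. Proposition 1 gives the claim. □

The two bounds provide a stopping criterion, so $N$ need not be known.

**Corollary 6.** *In the setting of Theorem 5, suppose that $F_{N^*}-G_{N^*}\le\varepsilon$ for some unknown $N^*$. Then, with probability at least $1-\delta$, a $7\varepsilon$-optimal policy is found and recognized with work polynomial in $N^*$ and the other parameters of Theorem 5.*

*Proof.* Apply Theorem 5 for $N=1,2,4,\dots$, and estimate $c(x)$ and $G(\pi)$ within $\varepsilon$ by simulation. Allow total failure probability $\delta/(2N)$ in round $N$. Lemma 3 applies because the pathwise sums have $L^2$-norms at most $TLD$ and $TLD+2D\sqrt T\|\pi\|$, and Proposition 4 bounds $\|\pi\|$. Stop when the estimated gap is at most $5\varepsilon$. This happens at the latest when $N\ge N^*$, and the true gap is then at most $7\varepsilon$. □

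## 2.4 Comparison with control points and cuts

Let the tree be fully observed, and index the stage functions by arcs. For a family of functions $Q=(Q_w)$, put

$$
(\mathcal BQ)_v(u)=\sum_{e:v\to w}p_e\min_x\{f_e(u,x)+Q_w(x)\}.
$$

A *point system* $Y$ consists of finite nonempty sets $Y_v\subset X_t$ for $v\in V_t$, $t<T$. Put $\overline Q_w=0$ on $V_T$ and, recursively,

$$
\overline Q_v(x)=\min_\alpha\Big\{\sum_{a\in Y_v}\alpha_a(\mathcal B\overline Q)_v(a)+\omega_t\Big(x-\sum_{a\in Y_v}\alpha_aa\Big)\Big\},
$$

where $\alpha$ runs over probability vectors. Its upper bound is $\overline c(Y)=(\mathcal B\overline Q)_o(0)$. Requiring $x=\sum\alpha_aa$, as in [11], can only increase this bound.

A *cut system* $\mathcal C$ consists of finite nonempty sets $\mathcal C_v$ of affine functions, with $\mathcal C_w=\{0\}$ on $V_T$. Writing $\underline Q_w=\max_{\ell\in\mathcal C_w}\ell$, we require $\underline Q_v\le(\mathcal B\underline Q)_v$ on $X_t$ for $v\in V_t$, $t<T$. Benders backward passes preserve this property. The lower bound is $\underline c(\mathcal C)=(\mathcal B\underline Q)_o(0)$.

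**Proposition 7.** *Let Assumption 1 hold on a fully observed tree. If $Y$ and $\mathcal C$ have at most $N$ elements per node, then $F_N\le\overline c(Y)$ and $G_N\ge\underline c(\mathcal C)$.*

*Proof. Points.* Write $\lambda_v(a)=(\mathcal B\overline Q)_v(a)$. On $V_T$, put $Y_w=\{0\}$ and $\lambda_w=0$. For $a\in Y_v$ and $e:v\to w$, the minimizers in the recursion give a distribution $\alpha_{a,e}$ on $Y_w$, with mean $\bar a_{a,e}$, such that

$$
\lambda_v(a)\ge\sum_ep_e\Big[\tilde f_e(a,\bar a_{a,e})+\sum_{a'}\alpha_{a,e}(a')\lambda_w(a')\Big].
$$

Along the random path $e_1,e_2,\dots$, start in $a_0=0$ and draw $a_t$ from $\alpha_{a_{t-1},e_t}$. Then

$$\overline c(Y)\ge\mathbb E\sum_t\tilde f_{e_t}(a_{t-1},\bar a_{a_{t-1},e_t}).$$

Put $y_t=\mathbb E[a_t\mid\mathcal F_t]$. Given $\mathcal F_{t-1}$, the arc $e_t$ is independent of $a_{t-1}$. So the two arguments of $\tilde f_{e_t}$ have conditional means $y_{t-1}$ and $y_t$ given $\mathcal F_t$, and Jensen's inequality gives $F(y)\le\overline c(Y)$. The conditional law $m_t$ of $a_t$ satisfies (2), so $y\in\mathcal R_N(D)$.

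*Cuts.* Replace $\mathcal C_o$ by the single constant $\underline c(\mathcal C)$. Going backwards, we construct for each $\ell\in\mathcal C_v$, $v\in V_t$, an affine function $\hat\ell\ge\ell$ on $X_t$ with slope $\sigma_\ell\in\Pi_t$. At time $T$ take $\hat\ell=0$.

Suppose this is done at time $t+1$. By (1), for all $a\in X_t$ and all $(u_e,x_e)\in\operatorname{dom}f_e$,

$$
\ell(a)\le\sum_{e:v\to w}p_e\Big[f_e(u_e,x_e)+\max_{\pi\in\Pi_t}\langle\pi,a-u_e\rangle+\max_{\ell'\in\mathcal C_w}\hat\ell'(x_e)\Big].
$$

All domains are compact and convex. By the minimax theorem, the inequality remains true with the maxima replaced by fixed vectors $\pi_{\ell,e}\in\Pi_t$ and by averages under fixed distributions $\mu_{\ell,e}$ on $\mathcal C_w$. Let $\bar\sigma_{\ell,e}$ be the mean of $\sigma_{\ell'}$ under $\mu_{\ell,e}$. Minimizing over $(u_e,x_e)$ gives

$$
\ell(a)\le\hat\ell(a):=\sum_ep_e\Big[\langle\pi_{\ell,e},a\rangle+\gamma_e(\pi_{\ell,e},\bar\sigma_{\ell,e})+\sum_{\ell'}\mu_{\ell,e}(\ell')\hat\ell'(0)\Big].\tag{7}
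$$

The slope $\sigma_\ell=\sum_ep_e\pi_{\ell,e}$ lies in $\Pi_t$.

Start with the cut $\ell_0$ at the root and draw $\ell_t$ from $\mu_{\ell_{t-1},e_t}$. Iterating the definition of $\hat\ell(0)$ gives

$$\underline c(\mathcal C)\le\hat\ell_0(0)=\mathbb E\sum_t\gamma_{e_t}(\pi_{\ell_{t-1},e_t},\bar\sigma_{\ell_{t-1},e_t}).$$

Put $\pi_t=\mathbb E[\pi_{\ell_{t-1},e_t}\mid\mathcal F_t]$. Then $\sigma_t=\mathbb E[\sigma_{\ell_t}\mid\mathcal F_t]=\mathbb E[\bar\sigma_{\ell_{t-1},e_t}\mid\mathcal F_t]$. Concavity of $\gamma_e$ gives $G(\pi)\ge\underline c(\mathcal C)$. Taking for $m_t$ the conditional law of $\ell_{t-1}$ shows that $\pi\in\mathcal R_N(L)$. □

**Remark 8.** Theorem 5 thus matches the best conceivable thinning and the best conceivable choice of cuts. Each comparison holds separately, whether or not $N$ points and cuts can close the gap.

# 3 Sampling a recombining scenario tree

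We now drop the finiteness of the input.

**Assumption 2.** *There is an unobserved process $\theta$ such that $\zeta_t=(\theta_t,\xi_t)$ is a Markov process on standard Borel spaces, with $\zeta_0$ fixed. Its transition kernels have densities $\varrho_t(\zeta_{t-1},\cdot)\le C$ with respect to products $\nu_t\otimes\mu_t$ of probability measures. A draw from $\nu_t$ or $\mu_t$, and an evaluation of $\varrho_t$, each cost one unit of work.*

Independent stages with arbitrary laws satisfy this with trivial $\theta$ and $\varrho_t=C=1$. A hidden chain with $m$ states and arbitrary emission laws has $C\le m^2$: take $\nu_t$ uniform and $\mu_t$ the average of the emission laws.

A *sample* $S$ consists of independent points $\theta_t^1,\dots,\theta_t^n\sim\nu_t$ and $\xi_t^1,\dots,\xi_t^n\sim\mu_t$ for every $t$. Its tree has the nodes $w=(i,j)$ at time $t$, with values $\zeta_w=(\theta_t^i,\xi_t^j)$. For a node $v$ at time $t-1$, put

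$$
a_{vw}=n^{-2}\varrho_t(\zeta_v,\zeta_w),\qquad Z_v=\sum_wa_{vw},\qquad p_{vw}=a_{vw}/Z_v .
$$

If $Z_v=0$, use $p_{vw}=n^{-2}$ instead. Arcs of probability zero and unreachable nodes are deleted. An arc into $(i,j)$ has label $j$ and cost $f_t(\cdot,\cdot,\xi_t^j)$, so the index $i$ is hidden.

A policy on this tree is not defined for the inputs that actually occur. We therefore insert the observed inputs into the sample and average over samples. Put

$$n=\big\lceil C^3(60T^2LD/\varepsilon)^2\big\rceil .$$

**Algorithm 2** (*Decision at time $t$, after observing $\xi_1,\dots,\xi_t$*).

1. Repeat $n$ times, independently:
   - (a) Draw a sample and uniform indices $j_1,\dots,j_t$. Overwrite $\xi_s^{j_s}$ by $\xi_s$ for $s\le t$.
   - (b) Apply Theorem 5 to the tree of this sample, with order $N$, accuracy $\varepsilon/4$ and failure probability $\varepsilon/(8TLD)$.
   - (c) Record the decision of the resulting policy after the labels $j_1,\dots,j_t$.
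2. Let $\hat y_t$ be the average of the recorded decisions. Choose $x_t$ by (3) with target $\hat y_t$.

**Theorem 9.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le TLD$. Algorithm 2 is nonanticipative and always feasible. Its cost, in expectation over the input and its own draws, is at most $F_N+\varepsilon$. Its work is polynomial in $C$, $T$, $N$, $d$ and $LD/\varepsilon$.*

*Proof.* Each tree has at most $Tn^4$ arcs, which bounds the work. Feasibility follows from Proposition 1(a).

Let $x^S_t\in X_t$ be the decision of the policy computed for a sample $S$. It depends only on $S$, the draws made in Theorem 5, and the labels $j_1,\dots,j_t$. Let $\Sigma\in[-TLD,TLD]$ be the total cost of this policy along a path.

Fix $y\in\mathcal R_N(D)$. For a sequence of inputs, let $\Sigma'$ be the minimum of $\sum_t\tilde f_t(y_{t-1},y_t)$ and $5TLD$. Then $\Sigma'\ge-TLD$, and the truncation is inactive when all $|y_t|\le D$.

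*Step 1: the sampled problem.* Let $\mathbb Q'$ be the law of a sample together with a random path in its tree. Call the sample *good* if all $Z_v>0$. Given $\zeta_v$, the $n$ nodes $(i,i)$ of the next layer have independent values, and each has $a_{vw}>0$ with probability at least $1/C$. So the sample fails to be good with probability at most $Tn^2e^{-n/C}\le6TC^3/n$.

Along any fixed sequence of nodes, the sampled values have the law $\bigotimes_t(\nu_t\otimes\mu_t)$. The set on which $\prod_t\varrho_t>0$ and some $|y_t|>D$ is null for this law. Hence, for almost every good sample, $y$ induces an element of $\mathcal R_N(D)$ on its tree. Theorem 5 and the bound $\Sigma-\Sigma'\le2TLD$ give

$$
\mathbb E_{\mathbb Q'}[\Sigma-\Sigma']\le\frac\varepsilon4+2TLD\Big(\frac{\varepsilon}{8TLD}+\frac{6TC^3}n\Big)\le\frac{3\varepsilon}4 .
$$

*Step 2: inserting the true process.* Define a second law $\mathbb Q$ of a sample and a path. Draw the true process $\zeta$ and independent uniform nodes $(i_t,j_t)$, which form the path. Put $\theta_t^{i_t}=\theta_t$ and $\xi_t^{j_t}=\xi_t$, and draw the other sample points as before.

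Condition on the sample and the path up to time $t-1$, with current node $v$. The next layer of the sample and the next node $w$ have density $a_{vw}$ under $\mathbb Q$ and $p_{vw}$ under $\mathbb Q'$. Both densities are taken with respect to the sampling law times counting measure. Their $L^1$-distance is $\mathbb E|Z_v-1|$, where the expectation is over an independently sampled layer.

The variable $Z_v$ is an average of $n^2$ terms with mean $1$ and variance at most $C$. Terms that share neither $i$ nor $j$ are independent, so $\operatorname{Var}Z_v\le2C/n$. Summing over the layers gives $\|\mathbb Q-\mathbb Q'\|_1\le T\sqrt{2C/n}$. Since $|\Sigma-\Sigma'|\le6TLD$ and $\mathbb E_{\mathbb Q}\Sigma'=F(y)$,

$$
\mathbb E_{\mathbb Q}\Sigma\le F(y)+\frac{3\varepsilon}4+\frac{9T^2CLD}{\sqrt n}.\tag{8}
$$

*Step 3: removing what is not observed.* Let $I$ be a subset of the $2T$ coordinates of $\zeta$. Let $y_t^I(\zeta)$ be the expectation of $x_t^S$ when only the coordinates in $I$ are inserted, at the uniform indices of Step 2. With all coordinates inserted, we obtain $y_t^{\rm all}=\mathbb E_{\mathbb Q}[x^S_t\mid\zeta]$. Jensen's inequality gives

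$$
\mathbb E\sum_t\tilde f_t(y^{\rm all}_{t-1},y_t^{\rm all})\le\mathbb E_{\mathbb Q}\Sigma.\tag{9}
$$

For $I_t=\{\xi_1,\dots,\xi_t\}$, the vector $y_t^{I_t}$ is the conditional mean of the decisions recorded by Algorithm 2. Hence $\mathbb E|\hat y_t-y_t^{I_t}|\le D/\sqrt n$.

We pass from all coordinates to $I_t$ by removing one coordinate at a time. Let $I'$ arise from $I$ by removing a coordinate $u$, which is some $\theta_s$, or some $\xi_s$ with $s>t$. Let $\lambda$ be its reference measure, $\nu_s$ or $\mu_s$. The decision $x_t^S$ depends on the index at which $u$ is inserted only through the sample.

Fix the other coordinates of $\zeta$. Let $W$ be the expectation of $x_t^S$ given the $n$ sample points $u^1,\dots,u^n$ of this family, with $I'$ inserted. For independent $u^i\sim\lambda$, put $W_i(u)=\mathbb E[W\mid u^i=u]-\mathbb EW$. Then

$$y_t^I-y_t^{I'}=\frac1n\sum_{i=1}^nW_i(u).$$

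The variables $W_i(u^i)$ are projections of $W$ onto mutually orthogonal subspaces, so $\sum_i\|W_i\|_{L^2(\lambda)}^2\le D^2$. Therefore

$$
\int|y_t^I-y_t^{I'}|^2\,\lambda(du)\le D^2/n .
$$

The density of $\zeta$ is at most $C^2\prod_{k\notin\{s,s+1\}}\varrho_k$. This last product is a probability density under which $u$ has law $\lambda$ and is independent of the other coordinates. Thus $\mathbb E|y_t^I-y_t^{I'}|\le CD/\sqrt n$ under the true law. At most $2T$ coordinates are removed, so

$$
\mathbb E|\hat y_t-y_t^{\rm all}|\le(2TC+1)D/\sqrt n\le3TCD/\sqrt n .
$$

*Step 4: conclusion.* Each $\tilde f_t$ is $L$-Lipschitz in both arguments. By Proposition 1(a), (9) and (8), the expected cost of Algorithm 2 is at most

$$
\mathbb E_{\mathbb Q}\Sigma+\frac{6T^2CLD}{\sqrt n}\le F(y)+\frac{3\varepsilon}4+\frac{15T^2CLD}{\sqrt n}\le F(y)+\varepsilon .
$$

Take the infimum over $y$. □

# 4 Examples

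## 4.1 Power scheduling

Consider the system of thermal units, pumped storage and wind power in [11, Section 4.1]. We replace the demand, reserve and final fill level constraints by linear penalties. The state consists of the thermal outputs and the fill levels.

Given a feasible transition from $u$ to $x$ and another state $u'$, let $x'$ be $x+u'-u$, clipped to the box of states. Each coordinate of $x'-u'$ lies between zero and the corresponding coordinate of $x-u$. So the ramping constraints hold, and the new fill levels are reached by reducing pump or turbine operation.

Moreover, $\|x'-x\|_1\le\|u'-u\|_1$, and the cost changes by at most $c_0\|u'-u\|_1$. Here $c_0$ depends only on the fuel costs, the penalties and the pump efficiencies. Thus (1) holds with $\omega_t=c_0(T-t)\|\cdot\|_1$. For bounded unit data, Theorems 5 and 9 are then polynomial in both the number of units and the horizon.

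## 4.2 Limits of control points and cuts

**Proposition 10.** *For each $d$, there is a linear program on a fully observed tree with $T=d+1$ and $2d+1$ arcs that satisfies Assumption 1 with $LD=1$ and has the following properties. First, $F_{d+1}=G_{d+1}=c^*$. Second, if systems with at most $N$ points and cuts per node satisfy $\overline c(Y)-\underline c(\mathcal C)\le1/2$, then $N\ge e^{d/32}$.*

*Proof.* Use one node per layer and $X_t=[-1,1]^d$ for $t\geq 1$. At time $t\le d$, a fair sign $\xi_t$ overwrites coordinate $t$ of the state, at no cost. The last stage charges

$$Q(u)=\frac1d\sum_i\max\{|u_i|,1/2\}.$$

Assumption 1 holds with $\omega_t=\|\cdot\|_1/d$ for $t\le d$, $D=\sqrt d$ and $L=1/\sqrt d$. Clearly $c^*=1$.

The states $x_t$ and the multipliers $\pi_t=x_{t-1}/d$ have order $d+1$, with memory $(1,x_t)$ and $x_{d+1}=x_d$. For these multipliers, $\gamma_t=1/d$ for $t\le d$ and $\gamma_{d+1}=0$. This proves the first claim.

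Let $w$ be the node at time $d$. By convexity and (1), $\overline Q_v\ge(\mathcal B\overline Q)_v$ on the state sets, so $\overline c(Y)\ge\mathbb E\overline Q_w(x_d)$. Similarly, $\underline c(\mathcal C)\le\mathbb E\underline Q_w(x_d)$. For a sign vector $x$, we have $\|x-a\|_1\ge d-\langle x,a\rangle$, and hence

$$\overline Q_w(x)\ge\frac32-\frac1d\max_{a\in Y_w}\langle x,a\rangle .$$

By (7), each cut at $w$ is dominated on the cube by an affine minorant of $Q$ with slope in $[-1/d,1/d]^d$. Its intercept is at most $Q(0)=1/2$.

For any $N$ vectors $a\in[-1,1]^d$, the sub-Gaussian maximal inequality gives $\mathbb E\max_a\langle x_d,a\rangle\le\sqrt{2d\ln N}$. The gap is therefore at least $1-2\sqrt{2(\ln N)/d}$. □

Even when few control points suffice, they cannot be found efficiently. The following amplification of graph colouring is in the spirit of Pitt and Warmuth [17].

**Proposition 11.** *Consider rational linear instances on fully observed trees that satisfy Assumption 1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized Turing algorithm, polynomial in the input length, $LD$ and $N$, has the following property. Whenever some point system with at most $N$ points per node has upper bound $0$, the algorithm returns with probability at least $2/3$ a point system $Y$, of any size, with $\overline c(Y)\le1/8$.*

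*Proof.* Given a graph on $n$ vertices and $k\in\mathbb N$, let

$$K_i=\{z\in[0,1]^n:z_i=1,\ z_j=0\text{ for all neighbours $j$ of }i\}.$$

Use one node per layer and $T=k+1$. The state consists of $k$ blocks in $[0,1]^n$. At time $t\le k$, the input $\xi_t$ is a uniform vertex. Block $t$ must be chosen in $K_{\xi_t}$, and the other blocks stay unchanged. The last stage imposes no further constraint. All costs vanish, and we take $\omega_t=\|\cdot\|_1$ for $t\le k$.

If the graph is $q$-colourable, concatenations of indicator vectors of colour classes, padded with zeros, give a point system with bound $0$. It has at most $q^k$ points per node.

Conversely, let $\overline c(Y)\le1/8$, and let $Y_k$ be the point set at time $k$. The proof of Proposition 7 gives a process with $y_k\in\operatorname{conv}Y_k$ and $F(y)\le1/8$. By Proposition 1(a) with $s=k$, the expected $\ell^1$-distance from $y_k$ to $K_{\xi_1}\times\dots\times K_{\xi_k}$ is at most $1/8$. The distance to a face of the cube is affine on the cube. So, with probability at least $3/4$, some $a\in Y_k$ is at distance less than $1/2$ from this face.

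Let $I_t(a)$ be the set of vertices $i$ such that block $t$ of $a$ is at distance less than $1/2$ from $K_i$. This set is independent: if it contained adjacent $i$ and $j$, coordinate $i$ of the block would be both above and below $1/2$. We have shown that

$$\sum_{a\in Y_k}\prod_{t\le k}\frac{|I_t(a)|}n\ge\frac34 .$$

Hence some $I_t(a)$ contains at least a fraction $(3/(4|Y_k|))^{1/k}$ of the vertices.

Suppose the algorithm exists. On these instances it runs in time at most $(nkN)^\alpha$ for an integer $\alpha\ge1$ independent of $k$. Take $k=4\alpha$ and $N=n$, so that $|Y_k|^{1/k}=O(\sqrt n)$. If a graph has chromatic number at most $n^{1/k}$, we can then find, in each induced subgraph, an independent set containing a fraction $\Omega(n^{-1/2})$ of its vertices. Repetition makes the failure probability small.

Removing such sets one after another gives a colouring with $O(\sqrt n\log n)$ colours. For all other graphs, the trivial colouring is within a factor $n^{1-1/k}$ of the optimum. But approximating the chromatic number within $n^{1-\epsilon}$ is NP-hard for every fixed $\epsilon>0$ [20]. □

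# 5 Further Developments

The exponents in Proposition 4 and Theorem 9 come from simple variance bounds and have not been optimized. Algorithm 1 always produces a feasible policy and a valid dual process, even when its thresholds and sample sizes are chosen heuristically. Its practical value and its behaviour under rounding remain to be tested. Algorithm 2 solves new sampled problems at every stage, and a version that learns its basis functions once would be preferable.

The density bound in Assumption 2 restricts how much the past can reveal about the future. Without it, one could take the whole history as the Markov state, and every policy would have order one. It would be interesting to replace the bound by a condition on the observed process alone, so that no hidden model has to be supplied.

Finally, convexity enters both in Algorithm 1 and in the averaging over samples. Since a single integer stage is already NP-hard, an extension to mixed-integer recourse would have to count calls to an integer solver. We do not know whether polynomially many such calls suffice.
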